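# Sharp Lyapunov conditions for moment stability of linear discrete-time systems under Markovian delays with bounded mean reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach to a Markovian delay its *reuse number*, the largest expected number of times that a newly computed state will be read. We ask which systems have an exponentially decaying $q$-th moment, $q\ge1$, under every Markovian delay, of any finite size, with reuse number at most $\kappa$. A Lyapunov inequality of degree $p\ge q$, which involves the delays only through $\kappa$, is sufficient for nonlinear systems. For linear systems with a Schur stable delay-free part it is also necessary, on each irreducible block and up to an arbitrarily small scaling. For a saturated scalar loop around a minimal stable plant with $\ell_p$ gains $G_p$, the gain margin is exactly $1/\inf_{p\ge q}\kappa^{1/p}G_p$. An example shows that, even in mean square, no fixed exponent gives this margin within a constant factor.

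## I. INTRODUCTION

This paper concerns discrete-time systems whose delays follow a Markov chain that is not known to the designer. Impicciatore, Grifa, Pepe and D'Innocenzo [1] carried the Lyapunov conditions for delays digraphs [2] over to exponential mean square stability under a prescribed chain. Their functionals need to be positive, and to dissipate, only in the current state. A past sample may therefore be weighted by the expected number of its remaining reads, even when that number is zero. With these weights, the chain enters the Lyapunov inequality through one number per delay. This suggests a question: *which systems are stable for all the chains that share a bound on this number?*

For one prescribed chain, stability is characterized in [3] in the linear case and in [4] in the nonlinear case. An exact mean square test for independent transmission delays with a known law is given in [5]. Dissipativity and small-gain conditions for prescribed stochastic models are given in [6], [7]. For deterministic time-varying delays, sufficient conditions follow from gain bounds on the delay operator (see [8], and [9] for $L_p$ gains and their relation to the Krasovskii and Razumikhin methods). The quadratic delay-independent condition has recently been characterized by duality in [10]. Small-gain conditions are known to be necessary when the uncertainty fills the unit ball of operators on one fixed signal space [11], [12]. Those results do not apply here, because a delay can only copy samples.

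Our contribution is a converse theorem for linear systems which, to our knowledge, has no earlier counterpart for Markovian delays. It assumes no robustness to disturbances and no uniformity with respect to the chain. It shows that the $q$-th moment is governed by the whole scale of exponents $p\ge q$.

The proof borrows several known ideas. These are extremal norms of irreducible matrix families [13], the description of convex order by kernels [14], and real interpolation [15]. The emergence of all $\ell_p$ norms from a convex order problem has an analogue in catalytic majorization [16].

Section II defines the reuse number. Section III states the results, Section IV gives an example, and Section V concludes. The theorems are proved in the Appendix.

### A. Notation and basic definitions

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb R^+=[0,\infty)$, and $|\cdot|$ is the Euclidean norm. For an integer $\Delta\ge1$, $\mathcal C$ is the space of maps $\phi:\{-\Delta,\dots,0\}\to\mathbb R^n$, with $\|\phi\|_\infty=\max_j|\phi(-j)|$. Points of $\mathbb R^{n(r+1)}$ are written $z=(z_0,\dots,z_r)$. A linear map $z\mapsto\sum_{i=0}^rA_iz_i$ is *irreducible* if the only subspaces invariant under all the $A_i$ are $\{0\}$ and $\mathbb R^n$. A matrix is *Schur* if its spectral radius is less than one. The map $\mathrm{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$.

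## II. MARKOVIAN DELAYS WITH BOUNDED MEAN REUSE

Let $r\ge1$ and $f(0)=0$, and consider
$$x(k+1)=f\big(x(k),x(k-d_1(k)),\dots,x(k-d_r(k))\big),\tag{1}$$
with initial history $\xi_0\in\mathcal C$. A *Markovian delay* is a pair $(D,P)$. Here $D\subset\{0,\dots,\Delta\}^r$ for some $\Delta$, and $d(k)=(d_1(k),\dots,d_r(k))$ is a Markov chain on $D$ with transition matrix $P$. As in [1], the modes are the delay vectors themselves, so there are no hidden modes.

**Definition 1.** Let $1\le q<\infty$. System (1) is *$q$-ES* if there are $M\ge1$ and $\zeta\in(0,1)$ such that, for all $\xi_0$, $d(0)$ and $k$,
$$\mathbb E|x(k)|^q\le M\zeta^k\|\xi_0\|_\infty^q .$$
The case $q=2$ is exponential mean square stability.

**Definition 2.** The *reuse number* of the $i$-th delay is
$$\nu_i(P)=\max_{\delta\in D}\ \sum_{j\ge0}\mathbb P\big(d_i(j+1)=j\mid d(0)=\delta\big).\tag{2}$$

The sum in (2) is the expected number of times that the $i$-th delay reads $x(1)$, given the mode in which $x(1)$ was computed.

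**Example 1.** Averaging the sum over a stationary law gives $1$, so $\nu_i\ge1$. Constant delays and i.i.d. delays have $\nu_i=1$.

Suppose that any two rows of $P$ are within total variation distance $\chi<1$. Then the $j$-th term of (2) is within $\chi^{j+1}$ of its stationary value. Hence $\nu_i\le1/(1-\chi)$, however large the delays are.

The chain used in [1] has $D=\{0,2\}$. If $a$ and $b$ are the probabilities of leaving $0$ and $2$, and $\omega=1-a-b$, then
$$\nu_1=1+(1+\omega)\max\{a\omega,-b\omega\}.$$

**Definition 3.** Let $\kappa=(\kappa_1,\dots,\kappa_r)\in[1,\infty)^r$. The map $f$ is *$(q,\kappa)$-stable* if (1) is $q$-ES for every Markovian delay with $\nu_i(P)\le\kappa_i$, $i=1,\dots,r$. The numbers $\Delta$, $M$ and $\zeta$ may depend on the chain.

Throughout, we set $\kappa_0=1$.

## III. MAIN RESULTS

Let $1\le p<\infty$. We say that $f$ satisfies *condition $L(p,\kappa)$* if there are functions $v_0,\dots,v_r:\mathbb R^n\to\mathbb R^+$ and numbers $\alpha_1,\alpha_2>0$ such that, for all $x$ and $z$,

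- *i)* $v_i(x)\le\alpha_1|x|^p$ for $i=0,\dots,r$;
- *ii)* $\sum_{i=0}^r\kappa_iv_i(f(z))-\sum_{i=0}^rv_i(z_i)\le-\alpha_2|z_0|^p$.

**Theorem 1.** *If $f$, possibly nonlinear, satisfies $L(p,\kappa)$, then it is $(q,\kappa)$-stable for $1\le q\le p$.*

*Proof.* Given in Appendix B.

The central result is the converse. For a linear map $f(z)=\sum_iA_iz_i$, choose a basis in which all the $A_i$ are block upper triangular and the diagonal blocks define irreducible maps. We call these maps the *blocks* of $f$.

**Theorem 2.** *Let $f$ be linear with $A_0$ Schur, and let $q\ge1$ and $\kappa\in[1,\infty)^r$.*

*(a) If each block of $f$ satisfies $L(p,\kappa)$ for some $p\ge q$, which may depend on the block, then $f$ is $(q,\kappa)$-stable.*

*(b) If $f$ is $(q,\kappa)$-stable, then for each block $g$ and each $\theta\in(0,1)$ there are $p\in[q,\infty)$ and norms $N_0,\dots,N_r$ such that $\theta g$ satisfies $L(p,\kappa)$ with $v_i=N_i^p$.*

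*If $\kappa_1,\dots,\kappa_r>1$, it suffices in (b) to assume stability for those chains of the class whose transition probabilities are all positive.*

*Proof.* Given in Appendix C.

For a scalar feedback channel the answer is a formula. Consider
$$x(k+1)=Ax(k)+\gamma\,b\,\mathrm{sat}\big(c^Tx(k-d(k))\big),\tag{3}$$
with $b,c\in\mathbb R^n$ and $\gamma\in\mathbb R$. Let $h_j=c^TA^jb$, and let $G_p$ be the norm of convolution with $h$ on $\ell_p(\mathbb N)$.

**Theorem 3.** *Let $A$ be Schur and $(A,b,c^T)$ be controllable and observable. For $q\ge1$ and $\kappa\ge1$, put*
$$\Gamma(q,\kappa)=\inf_{q\le p<\infty}\kappa^{1/p}G_p .\tag{4}$$
*System (3) is $(q,\kappa)$-stable if $|\gamma|\Gamma(q,\kappa)<1$, and it is not if $|\gamma|\Gamma(q,\kappa)>1$. The same holds without the saturation.*

*Proof.* Given in Appendix D.

**Remark 1.** Convolutions satisfy $G_2\le G_p\le G_\infty=\sum_j|h_j|$. Hence all the moments $q\in[1,2]$ have the same margin, and for $\kappa=1$ it is the $H_\infty$ margin $1/G_2$. Testing a single output sample gives $G_p\ge\|h\|_{p'}$, where $1/p+1/p'=1$. So the margin tends to the peak-to-peak margin $1/G_\infty$ as $\kappa\to\infty$, and also as $q\to\infty$.

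**Remark 2.** The dependence on $q$ arises because (2) bounds only an expectation. The destabilizing chains of Lemma 4 may read samples far more than $\kappa$ times, but only on an exponentially unlikely event. The order of the moment determines how unlikely that event may be.

## IV. EXAMPLE

We show that the exponents between $2$ and $\infty$ cannot be dropped from (4). Fix $p_0\in(2,\infty)$ and a power of two $m$. The Rudin–Shapiro signs $\varepsilon_1,\dots,\varepsilon_m\in\{\pm1\}$ satisfy $|\sum_j\varepsilon_jw^j|\le\sqrt{2m}$ for $|w|=1$ (see [17]). In (3), take a minimal realization of
$$h_0=1,\qquad h_j=m^{1/p_0-1}\varepsilon_j\quad(1\le j\le m),\qquad h_j=0\quad(j>m).$$

Convolution with $\varepsilon$ has norm at most $\sqrt{2m}$ on $\ell_2$, and norm $m$ on $\ell_\infty$. By the Riesz–Thorin theorem, its norm on $\ell_p$ is at most $\sqrt2\,m^{1-1/p}$ for $p\ge2$. Together with $G_p\ge\|h\|_{p'}$, this gives
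$$\max\{1,m^{1/p_0-1/p}\}\le G_p\le3\max\{1,m^{1/p_0-1/p}\}.$$
Choose $\kappa=\sqrt m$. Then, for $2\le p\le\infty$,
$$\kappa^{1/p_0+|1/p-1/p_0|}\le\kappa^{1/p}G_p\le3\,\kappa^{1/p_0+|1/p-1/p_0|}.$$

By Theorem 3, the mean square margin is $\kappa^{-1/p_0}$ up to a factor $3$. The test $|\gamma|\kappa^{1/p}G_p<1$ with any fixed $p\ne p_0$ in $[2,\infty]$ underestimates it by a factor that is unbounded as $m\to\infty$. For $q>p_0$, the margin is $\kappa^{1/q-2/p_0}$ up to a factor $3$. For $p_0=4$ we obtain the following values.

| Quantity | Value, up to a factor 3 |
|---|---|
| Margin certified by the quadratic test ($p=2$) | $\kappa^{-1/2}$ |
| Margin certified by the peak-to-peak test ($p=\infty$) | $\kappa^{-1/2}$ |
| True margin for the eighth moment | $\kappa^{-3/8}$ |
| True mean square margin | $\kappa^{-1/4}$ |

## V. CONCLUSIONS

For linear systems with a Schur delay-free part, powers of norms of degree $p\ge q$ determine the threshold of $q$-th moment stability under Markovian delays with given reuse bounds. We do not decide stability exactly at the threshold, and we do not bound the size of a destabilizing chain. These two questions remain open, as does the margin for reversible chains.

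## APPENDIX

### A. Preliminary results for the proof of Theorem 2

Let $\mathcal K$ be the cone of even convex functions $\varphi:\mathbb R^n\to\mathbb R^+$ with $\varphi(0)=0$. A positive definite element of $\mathcal K$ that is homogeneous of degree $p$ is the $p$-th power of a norm, namely of the gauge of $\{\varphi\le1\}$.

For a linear map $g$, let $I(g,\kappa)$ be the set of $p\in[1,\infty)$ for which there are norms $N_0,\dots,N_r$ with
$$\sum_{i=0}^r\kappa_iN_i(g(z))^p<\sum_{i=0}^rN_i(z_i)^p\qquad\text{for all }z\ne0.\tag{5}$$
By compactness of the unit sphere, (5) implies $L(p,\kappa)$, and it persists under small changes of $g$ and $\kappa$.

**Lemma 1.** *The set $I(g,\kappa)$ is an interval, possibly empty. If $N(g(z))\le c\max_iN(z_i)$ for all $z$, for some norm $N$ and some $c<1$, then $I(g,\kappa)$ contains all large $p$.*

*Proof.* For the second claim, take $N_i=N$ and $c^p\sum_i\kappa_i<1$.

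For the first, let $p_1<p<p_2$, and let (5) hold for $p_1$ with norms $N_i'$ and for $p_2$ with norms $N_i''$. Define
$$\varphi_i(x)=\min_{x'+x''=x}\big(N_i'(x')^{p_1}+N_i''(x'')^{p_2}\big).$$
These functions belong to $\mathcal K$, are positive definite, and are at most $C\min\{|x|^{p_1},|x|^{p_2}\}$.

Given $z\neq0$, split each $z_i$ optimally, so that $z=z'+z''$ and $g(z)=g(z')+g(z'')$. Adding the inequalities for $z'$ and $z''$, at least one of which is strict, gives
$$\sum_i\kappa_i\varphi_i(g(z))<\sum_i\varphi_i(z_i).$$
The integrals $N_i(x)^p=\int_0^\infty t^{-p-1}\varphi_i(tx)\,dt$ converge and define norms satisfying (5). ∎

**Lemma 2.** *Let $g$ be linear and irreducible, and let $\kappa\in[1,\infty)^r$. At least one of the following holds.*

*(a) $I(\theta g,\kappa)\ne\emptyset$ for every $\theta\in(0,1)$.*

*(b) There is a symmetric random vector $Z$ with finitely many values such that the values of $g(Z)$ span $\mathbb R^n$ and*
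$$\mathbb E\varphi(Z_i)\le\kappa_i\,\mathbb E\varphi(g(Z))\qquad\text{for all }\varphi\in\mathcal K,\ i=0,\dots,r.$$

*Proof.* Let $e_1,\dots,e_n$ be a basis of $\mathbb R^n$. For $\Phi=(\varphi_0,\dots,\varphi_r)\in\mathcal K^{r+1}$, write
$$\psi=\sum_i\varphi_i,\qquad \ell(\Phi)=\sum_j\psi(e_j),\qquad \Lambda_z(\Phi)=\sum_i\big[\kappa_i\varphi_i(g(z))-\varphi_i(z_i)\big].$$

*Step 1: an a priori bound.* For $e\ne0$, let $K_e$ be the set of points obtained from $\pm e$ by finitely many convex combinations and applications of $g$. It is convex and symmetric, so it contains $0$. Hence it is invariant under each coefficient matrix of $g$, and by irreducibility it spans $\mathbb R^n$.

The gauge $N$ of $K_e$ is thus a seminorm with $N(g(z))\le\max_iN(z_i)$. Its kernel is invariant, so $N$ is either a norm or zero. If it is a norm, Lemma 1 gives (a). We may therefore assume that $K_e=\mathbb R^n$ for every $e\ne0$.

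Since $\kappa_i\ge1$, the inequality $\Lambda_z(\Phi)\le\epsilon$ implies $\psi(g(z))\le\epsilon+\sum_i\psi(z_i)$. Follow the finitely many operations that produce a point $x$ from $\pm e$. This gives a finite set $\mathcal F(x,e)$ and a constant $C(x,e)$ such that, for all $\Phi\in\mathcal K^{r+1}$ and $\epsilon\ge0$,
$$\max_{z\in\mathcal F(x,e)}\Lambda_z(\Phi)\le\epsilon\quad\Longrightarrow\quad\psi(x)\le C(x,e)\,(\psi(e)+\epsilon).\tag{6}$$

Let
$$\mathcal B=\{\Phi\in\mathcal K^{r+1}:\ell(\Phi)=1\},\qquad\mathcal B_0=\{\Phi\in\mathcal B:\Lambda_z(\Phi)\le0\text{ for all }z\}.$$
A pointwise bounded sequence of convex functions on $\mathbb R^n$ has a locally uniformly convergent subsequence [18, Theorem 10.9]. By (6) with $e=e_1$, the convex set $\mathcal B_0$ is therefore compact for locally uniform convergence.

*Step 2: the case $\mathcal B_0\ne\emptyset$.* By convexity, $\ell(\Phi(2\,\cdot))\ge2$ on $\mathcal B$. So $\Phi\mapsto\Phi(2\,\cdot)/\ell(\Phi(2\,\cdot))$ maps $\mathcal B_0$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point, and this point satisfies $\Phi(2x)=2^p\Phi(x)$ for some $p\ge1$.

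Replace $\Phi(x)$ by $\int_1^2t^{-p-1}\Phi(tx)\,dt$. The integral is the same over every interval $[s,2s]$, so the new $\Phi$ is homogeneous of degree $p$. It is nonzero and still satisfies $\Lambda_z(\Phi)\le0$ for all $z$. By (6) with $\epsilon=0$, its $\psi$ is positive definite.

For $\epsilon>0$, define norms by $N_i^p=\varphi_i+\epsilon\psi$. Since $\psi\le\sum_i\kappa_i\varphi_i$,
$$\sum_i\kappa_iN_i(g(z))^p\le\Big(1+\epsilon\sum_i\kappa_i\Big)\sum_iN_i(z_i)^p .$$
Choosing $\epsilon$ small, depending on $\theta$, proves (a).

*Step 3: the case $\mathcal B_0=\emptyset$.* Take a dense sequence $z^1,z^2,\dots$ that contains every $\mathcal F(x,e_1)$ with $x\in\mathbb Z^n$. Suppose that for each $m$ some $\Phi_m\in\mathcal B$ satisfies $\Lambda_{z^j}(\Phi_m)\le1/m$ for all $j\le m$. By (6), the sequence $\Phi_m$ is bounded at every integer point. By convexity it is bounded at every point. A subsequential limit then lies in $\mathcal B_0$, a contradiction.

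Hence, for some $m$, the convex set $\{(\Lambda_{z^j}(\Phi))_{j\le m}:\Phi\in\mathcal B\}$ is disjoint from $(-\infty,1/m]^m$. Separation gives a probability vector $(\mu_j)$ with
$$\sum_{j\le m}\mu_j\Lambda_{z^j}(\Phi)\ge\ell(\Phi)/m$$
on $\mathcal B$. By scaling, this holds whenever $\ell(\Phi)>0$. Adding a vanishing multiple of an element of $\mathcal B$ extends it to all of $\mathcal K^{r+1}$.

Let $Z$ equal $z^j$ with probability $\mu_j$, multiplied by an independent fair sign. Taking $\Phi$ with a single nonzero component gives
$$\kappa_i\mathbb E\varphi(g(Z))-\mathbb E\varphi(Z_i)\ge\frac1m\sum_j\varphi(e_j)\ge0.$$
The choice $\varphi(x)=|w^Tx|$ shows that no $w\ne0$ is orthogonal to all values of $g(Z)$. This proves (b). ∎

The next lemma is a finite variant of Strassen's theorem [14].

**Lemma 3.** *Let $\mu$ be a symmetric probability with finite support $\mathcal Z$. Let $u,y:\mathcal Z\to\mathbb R^n$ be odd, and let $c\ge1$. If $\mathbb E_\mu\varphi(u)\le c\,\mathbb E_\mu\varphi(y)$ for all $\varphi\in\mathcal K$, then there is a stochastic matrix $S$ on $\mathcal Z$ with*
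$$u(z)=\sum_{z'}S(z,z')y(z'),\qquad \mu S\le c\mu .$$

*Proof.* Suppose not. By Farkas' lemma there are affine functions $a_z$ and numbers $w(z')\ge0$ such that $a_z(y(z'))\le w(z')$ for all $z,z'$, and
$$\sum_z\mu(z)a_z(u(z))>c\sum_{z'}\mu(z')w(z').$$
The convex function $H=\max\{0,\max_za_z\}$ then satisfies $\mathbb EH(u)>c\,\mathbb EH(y)$. Put $\varphi(x)=\frac12(H(x)+H(-x))-H(0)$, which belongs to $\mathcal K$. By symmetry,
$$\mathbb E\varphi(u)=\mathbb EH(u)-H(0)>c\,(\mathbb EH(y)-H(0))=c\,\mathbb E\varphi(y),$$
a contradiction. ∎

**Lemma 4.** *Let $f$ be linear with $A_0$ Schur, and let $q\ge1$, $\beta\ge1$ and $\lambda>1$. Let $Z$ be symmetric with finitely many values, and let the values of $f(Z)$ span $\mathbb R^n$. Suppose that, for all $\varphi\in\mathcal K$ and $i=1,\dots,r$,*
$$\mathbb E\varphi(Z_0)\le\mathbb E\varphi(f(Z)),\qquad \mathbb E\varphi(\lambda^3\beta Z_i)\le\kappa_i\beta^q\,\mathbb E\varphi(f(Z)).$$
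*Then (1) fails to be $q$-ES for some Markovian delay with $\nu_i(P)\le\kappa_i$ for all $i$. If $\kappa_1,\dots,\kappa_r>1$, all the entries of $P$ can be taken positive.*

*Proof.* *Step 1: kernels.* Let $\mu$ be the law of $Z$ and $\mathcal Z$ its support. Lemma 3 gives stochastic matrices $S_0,\dots,S_r$ with
$$(S_0f)(z)=z_0,\quad\mu S_0\le\mu,\qquad (S_if)(z)=\lambda^3\beta z_i,\quad\mu S_i\le\kappa_i\beta^q\mu\quad(i\ge1).$$
Both $\mu S_0$ and $\mu$ are probabilities, so they are equal. With $B(z)=\sum_{i\ge1}A_iz_i$ we have $f=B+A_0S_0f$ on $\mathcal Z$. Since $A_0$ is Schur,
$$f(z)=\sum_{j\ge0}A_0^j\,(S_0^jB)(z).\tag{7}$$

For $i\ge1$, put $R_i(z,z')=\lambda^{-1}S_i(z,z')+(1-\lambda^{-1})\mu(z')$. These stochastic matrices have positive entries. Since $\mathbb E_\mu f=0$,
$$(R_if)(z)=\lambda^2\beta z_i,\qquad\mu R_i\le\kappa_i\beta^q\mu.\tag{8}$$

*Step 2: a periodic word.* Give each word $(z^1,\dots,z^m)\in\mathcal Z^m$ the probability
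$$\mu(z^m)S_0(z^m,z^{m-1})\cdots S_0(z^2,z^1).$$
Concatenate finitely many such words, in proportions within total variation distance $1/m$ of these probabilities. Repeat the result to obtain a sequence $w:\mathbb Z\to\mathcal Z$ with a period $T\ge m$.

All limits below are taken as $m\to\infty$. Because $\mu S_0=\mu$, for each fixed $j$ the frequency of the times $t$ with $(w(t),w(t-j))=(z,z')$ tends to $\mu(z)S_0^j(z,z')$.

For $t,s\in\{0,\dots,T-1\}$, define
$$\tau(t,s)=T^3+Tt+((t-s)\bmod T),\qquad\rho=(\lambda^2\beta)^{1/T^3},\qquad\sigma=(\lambda\beta)^{-q/T^3}.$$
The map $\tau$ is injective, takes values in $[T^3,T^3+T^2)$, and satisfies $t-\tau(t,s)\equiv s\pmod T$. Also $\rho,\sigma\to1$, and $\lambda^2\beta\rho^{-\tau(t,s)}\to1$ uniformly.

The $T$-periodic sequence
$$X(t+1)=\sum_{j\ge0}\rho^{-j-1}A_0^jB(w(t-j))$$
is bounded uniformly in $m$ and satisfies
$$\rho X(t+1)=A_0X(t)+\sum_{i\ge1}A_iw(t)_i.\tag{9}$$
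Let $\mathcal T_z=\{0\le s<T:w(s-1)=z\}$, so that $|\mathcal T_z|/T\to\mu(z)>0$. By (7) and dominated convergence,
$$y_t(z):=\frac{\lambda^2\beta}{|\mathcal T_z|}\sum_{s\in\mathcal T_z}\rho^{-\tau(t,s)}X(s)\longrightarrow f(z),$$
uniformly in $t$. In particular, $X\not\equiv0$ for large $m$.

*Step 3: exact correction.* The set $f(\mathcal Z)$ is symmetric and spans $\mathbb R^n$, so the vectors $(1,f(z))$ span $\mathbb R^{n+1}$. For large $m$, the matrices with columns $(1,y_t(z))$ therefore have uniformly bounded right inverses. By (8) and the positivity of $R_i$, there are probability vectors $\pi_{i,t}=R_i(w(t),\cdot)+o(1)$, uniformly in $t$, with
$$\sum_z\pi_{i,t}(z)y_t(z)=\lambda^2\beta\,w(t)_i .$$
Set $Q_i(t,s)=\pi_{i,t}(z)/|\mathcal T_z|$ for $s\in\mathcal T_z$. Then $Q_i$ is a stochastic matrix, and
$$\sum_sQ_i(t,s)\rho^{-\tau(t,s)}X(s)=w(t)_i.\tag{10}$$
For $s\in\mathcal T_z$ we also have
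$$\sum_tQ_i(t,s)=\frac{(\mu R_i)(z)}{\mu(z)}+o(1)\le\kappa_i\beta^q+o(1).\tag{11}$$

*Step 4: the chain.* Let $D$ consist of $0$ and the vectors $(\tau(t,s_1),\dots,\tau(t,s_r))$. Each nonzero vector determines its *phase* $t$. The state $0$ is absorbing. From a state of phase $t-1$ (mod $T$), the chain moves to $0$ with probability $1-\sigma$, and to $(\tau(t,s_i))_i$ with probability $\sigma\prod_iQ_i(t,s_i)$.

From the state $0$, the sum in (2) equals $1$. From a state of phase $t_0$, the term $j=0$ equals $1-\sigma$. For $j>0$, the event $d_i(j+1)=j$ requires $j=\tau(t,s)$ and $t\equiv t_0+j+1$, which forces $s\equiv t_0+1$. Its probability is then $\sigma^{j+1}Q_i(t,s)$. By (11), the sum in (2) is at most
$$1-\sigma+\sigma^{T^3}\big(\kappa_i\beta^q+o(1)\big)=\lambda^{-q}\kappa_i+o(1).$$
Fix $m$ so large that this is less than $\kappa_i$ for all $i$. Then $\nu_i(P)\le\kappa_i$, with strict inequality if $\kappa_i>1$.

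*Step 5: instability.* Take $\xi_0(j)=\rho^jX(j)$, and draw $d(0)$ in phase $0$ with the law $\prod_iQ_i(0,s_i)$. The event that $d(0),\dots,d(k-1)$ are all nonzero has probability at least $\sigma^k$.

Conditionally on this event, these delays are independent. So each $d(j)$, $j<k$, is independent of the states up to time $j$. By (9), (10) and induction, the conditional mean of $x(j)$ is $\rho^jX(j)$ for all $j\le k$. Jensen's inequality gives
$$\mathbb E|x(k)|^q\ge(\sigma\rho^q)^k|X(k)|^q,\qquad\text{where }\ \sigma\rho^q=\lambda^{q/T^3}>1 .$$
Since $X$ is periodic and nonzero, (1) is not $q$-ES.

Finally, let $\kappa_1,\dots,\kappa_r>1$. Replace $P$ by $(1-\epsilon)P+\epsilon U$, where $U$ has uniform rows. For small $\epsilon$ the reuse bounds persist, by continuity. The $q$-th moment at time $k$ is at least $(1-\epsilon)^k$ times its former value. It therefore remains unbounded when $(1-\epsilon)\sigma\rho^q>1$. ∎

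### B. Proof of Theorem 1

For $V:\mathcal C\times D\to\mathbb R^+$, let $\mathcal LV(\phi,\delta)$ be the expected one-step increment of $V$ from history $\phi$ and delay $\delta$. Theorem 1 of [1], which requires no regularity of $f$, states that (1) is $2$-ES if, for some $a_1,a_2,a_3>0$ and all $\phi,\delta$,
$$a_1|\phi(0)|^2\le V(\phi,\delta)\le a_2\|\phi\|_\infty^2,\qquad\mathcal LV(\phi,\delta)\le-a_3|\phi(0)|^2 .$$
The change of variable $x\mapsto|x|^{p/2-1}x$ gives the same statement with $p$ in place of $2$.

Fix a chain with $\nu_i(P)\le\kappa_i$, and define
$$c_i(\delta,j)=\sum_{l\ge0}\mathbb P\big(d_i(l)=l+j\mid d(0)=\delta\big),$$
$$V(\phi,\delta)=v_0(\phi(0))+\sum_{i=1}^r\sum_{j=0}^\Delta c_i(\delta,j)\,v_i(\phi(-j)).$$
The upper bound on $V$ follows from *i)*. Condition *ii)* at $z=(x,0,\dots,0)$ gives $v_0(x)\ge\alpha_2|x|^p$, and hence the lower bound.

Let $\bar c_i(\delta,j)=\sum_{\delta'}P(\delta,\delta')c_i(\delta',j)$. The Markov property gives
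$$\bar c_i(\delta,0)\le\kappa_i,\qquad\bar c_i(\delta,j+1)=c_i(\delta,j)-\mathbf 1_{\{\delta_i=j\}},\qquad\bar c_i(\delta,\Delta+1)=0 .$$
Thus, with $z=(\phi(0),\phi(-\delta_1),\dots,\phi(-\delta_r))$,
$$\mathcal LV(\phi,\delta)\le\sum_{i=0}^r\kappa_iv_i(f(z))-\sum_{i=0}^rv_i(z_i)\le-\alpha_2|\phi(0)|^p .$$
So (1) is $p$-ES. By Jensen's inequality it is $q$-ES for $q\le p$. ∎

### C. Proof of Theorem 2

*(a)* Fix a chain of the class. By Theorem 1, each block is $q$-ES. By induction, it suffices to treat a triangular system with two $q$-ES diagonal parts.

The off-diagonal block of its $k$-step transition matrix on $\mathcal C$ is a sum of $k$ terms. Each term is the product of a $(k-j-1)$-step transition matrix of one part, a bounded matrix, and a $j$-step transition matrix of the other part. By the Markov property, the $q$-th moment of the norm of each term is at most $C\zeta^k$, with $\zeta<1$. Minkowski's inequality bounds that of the sum by $Ck^q\zeta^k$, which proves (a).

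*(b)* Each block inherits the stability of $f$, as is seen by starting from histories whose coordinates in the later blocks vanish. We may thus assume that $f$ is irreducible.

Fix $\theta\in(0,1)$, and choose $\lambda>1$ with $\theta\lambda^3<1$. For $\beta\ge1$, put
$$f_\beta(z)=f(z_0,z_1/\beta,\dots,z_r/\beta),\qquad\kappa^\beta=(\kappa_1\beta^q,\dots,\kappa_r\beta^q),\qquad I_\beta=I(\theta f_\beta,\kappa^\beta).$$

Apply Lemma 2 to the irreducible map $\lambda^{-3}f_\beta$ with the weights $\kappa^\beta$. Suppose that its alternative (b) held with a vector $W$. Then $Z=\lambda^{-3}(W_0,W_1/\beta,\dots,W_r/\beta)$ would satisfy the hypotheses of Lemma 4, contradicting stability. When all $\kappa_i>1$, this contradiction needs only chains with positive entries. Hence alternative (a) holds, and $I_\beta\ne\emptyset$ for every $\beta\ge1$.

We must show that $I_1$ meets $[q,\infty)$. Suppose not, and consider
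$$E_-=\{\beta:I_\beta\cap[1,q)\ne\emptyset\},\qquad E_+=\{\beta:I_\beta\cap[q,\infty)\ne\emptyset\}.$$
These sets cover $[1,\infty)$, and they are relatively open because (5) persists under perturbation. By supposition, $1\in E_-$. Since $A_0$ is a strict contraction in some norm, the second claim of Lemma 1 shows that $E_+$ contains all large $\beta$. By connectedness, some $\beta$ belongs to both sets. As $I_\beta$ is an interval, $q\in I_\beta$.

Let $N_0,\dots,N_r$ be the corresponding norms. Substituting $\beta z_i$ for $z_i$, $i\ge1$, in (5) gives, for $z\neq0$,
$$N_0(\theta f(z))^q+\sum_{i\ge1}\kappa_i\beta^qN_i(\theta f(z))^q<N_0(z_0)^q+\sum_{i\ge1}\beta^qN_i(z_i)^q .$$
The norms $N_0,\beta N_1,\dots,\beta N_r$ therefore show that $q\in I_1$, a contradiction. ∎

### D. Proof of Theorem 3

*Sufficiency.* Choose $p\ge q$ with $\kappa|\gamma|^pG_p^p<1$, and let $v_1(x)=|c^Tx|^p$. For $y(k+1)=Ay(k)+\gamma bu(k)$ with $y(0)=x$, define the available storage
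$$v_0(x)=\sup_{K\ge0,\ u}\ \sum_{k<K}\Big(\kappa|c^Ty(k+1)|^p+\epsilon|y(k)|^p-|u(k)|^p\Big)\ge0 .$$
Let $U$ be the $\ell_p$ norm of $(u(k))_{k<K}$. Since $A$ is Schur, there is a constant $C$ such that the sum is at most
$$\kappa\big(C|x|+|\gamma|G_pU\big)^p+\epsilon C^p(|x|+U)^p-U^p .$$
Choose $\epsilon>0$ with $\kappa|\gamma|^pG_p^p+\epsilon C^p<1$. This homogeneous expression is then negative when $U/|x|$ is large, so $v_0(x)\le\alpha_1|x|^p$ for some $\alpha_1$.

Let $f$ denote the right-hand side of (3). Fixing $u(0)=\mathrm{sat}(c^Tz_1)$, or $u(0)=c^Tz_1$ in the unsaturated case, gives
$$v_0(z_0)\ge\kappa v_1(f(z))+\epsilon|z_0|^p-v_1(z_1)+v_0(f(z)).$$
Thus $L(p,\kappa)$ holds, and Theorem 1 applies.

*Necessity.* Let (3) be $(q,\kappa)$-stable, with $\gamma\ne0$. For fixed $k$ and a small enough history, the saturation is inactive up to time $k$ on every path. By scaling, the linear map $g(z)=Az_0+\gamma bc^Tz_1$ is also $(q,\kappa)$-stable.

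A subspace invariant under $A$ and $bc^T$ either contains $b$ or lies in $\ker c^T$. By controllability and observability, it is then $\mathbb R^n$ or $\{0\}$. So $g$ is irreducible. For each $\theta\in(0,1)$, Theorem 2 gives $p\ge q$ and norms $N_0,N_1$ with
$$N_0(\theta g(z))^p+\kappa N_1(\theta g(z))^p\le N_0(z_0)^p+N_1(z_1)^p.\tag{12}$$

Let $e$ minimize $N_1$ on $\{c^Tx=1\}$, so that $N_1(x)\ge N_1(e)|c^Tx|$ for all $x$. Summing (12) along $y(k+1)=\theta g(y(k),u(k)e)$, $y(0)=0$, gives
$$\kappa\sum_k|c^Ty(k+1)|^p\le\sum_k|u(k)|^p .$$
Here $c^Ty(k+1)=\gamma\sum_{j\le k}\theta^{j+1}h_ju(k-j)$. By Young's convolution inequality,
$$|\gamma|\Gamma(q,\kappa)\le|\gamma|\kappa^{1/p}G_p\le1+|\gamma|\kappa\sum_j(1-\theta^{j+1})|h_j| .$$
Letting $\theta\to1$ yields $|\gamma|\Gamma(q,\kappa)\le1$. ∎
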